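# On the Entropy a Sum Can Gain from Dependence: A Sharp Half-Bit Bound under Log-Concavity, with Channel Capacity Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_k$ be random vectors in $\mathbb R^d$ with an arbitrary joint law, and let $W$ be the sum of independent copies of them. We show that if $W$ has a log-concave density, in particular if every summand has one, then $h(X_1+\dots+X_k)\le h(W)+\frac d2\ln k$. For $k\ge2$, equality holds only when the summands are translates of a single Gaussian vector. Thus an input and a noise whose independent sum is log-concave gain at most half a bit per dimension from dependence. Without log-concavity the gain is unbounded. A weighted form of the bound, valid for Gaussian laws, can fail even when the independent sum is log-concave. As applications, we bound the maximum entropy of a dependent sum under general input constraints whenever the capacity-achieving output is log-concave. We also show that the normalized sum of independent log-concave vectors has at least the entropy of their equally weighted Wasserstein barycenter. Finally, for uniformly log-concave laws and arbitrary weights, we find the best constant with which the deficit in the entropy power inequality controls the Wasserstein distances between the centered summands.

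## I. Introduction

A transmitter that knows something about the noise, through sensing or feedback, can align its signal with it and so raise the entropy at the channel output. Piera [1] studied the largest entropy of $X+N$ obtainable in this way under cost and amplitude constraints. He compared it with the largest entropy for an input independent of the noise, which determines capacity.

For Gaussian noise of variance $\sigma^2$ and input power $\beta$, the two maxima are $\frac12\ln 2\pi e(\sigma+\sqrt\beta)^2$ and $\frac12\ln2\pi e(\sigma^2+\beta)$. The last section of [1] deduces two comparisons that mirror the feedback bounds of [2], [3]. In this example both optimal inputs have the same law. The comparisons can therefore be written with no reference to a cost. If $X'$ has the law of $X$ and is independent of $N$, they read

$$h(X+N)\le h(X'+N)+\tfrac12\ln2,\tag{1}$$

$$h(X+N)\le h(\sqrt\gamma\,X'+N)+\tfrac12\ln(1+1/\gamma),\qquad\gamma>0.\tag{2}$$

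This suggests the question studied here: *with the marginal laws held fixed, how much entropy can dependence add to a sum?* An answer applies to all constraints on the input law at once.

Three kinds of earlier results bear on this question. First, Cover and Zhang [4] showed that $h(X+N)\le h(2N)$ when $X$ and $N$ have the same log-concave law; see also [5]. Together with the entropy power inequality (EPI), this gives (1) for identical log-concave marginals.

Second, the entropic Ruzsa triangle inequality, in the form proved for discrete variables in [6, Lemma 1.1], bounds the gain by $h(N-N')-h(N)$, where $N'$ is an independent copy of $N$. Related inequalities appear in [7], [8]. This gives (1) when one summand is Gaussian. For every other noise law the bound exceeds half a bit, and for exponential noise it is a full bit.

Third, comparing covariances bounds the gain for $k$ summands in $\mathbb R^d$ by $\frac d2\ln k$ plus the relative entropy of the independent sum from the matching Gaussian. For log-concave laws the extra term is $O(d)$ by [9], and the preprint [10] gives its largest value as $\frac d2\ln(2\pi/e)$. It vanishes only for Gaussian laws. Bounds in the opposite direction, from below on the largest entropy of a dependent sum, can be found in [11].

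We show that no extra term is needed. If the independent sum is log-concave, the gain is at most $\frac d2\ln k$, and we determine the cases of equality. The marginals need not be equal, Gaussian, or even individually log-concave. We also show that (1) fails by an arbitrary amount without log-concavity, and that log-concavity of the independent sum does not suffice for (2).

The proof arranges independent copies in a square array and adds the entries once by rows and once by diagonals. Its other ingredients are the EPI and the convexity argument of [4]. Arrays of copies summed along different lines are used for another purpose in [12]. Combining the same convexity argument with the transport method of Rioul [13] and of Courtade, Fathi and Pananjady [14], we also sharpen the stability estimate of [14] for uniformly log-concave laws.

Section II fixes notation, and Section III proves the main inequality. Section IV applies it to constrained channels, and Section V treats normal, exponential and uniform noise. Section VI gives the two counterexamples. Section VII contains the consequences for the EPI.

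## II. Setting and Notation

All random vectors take values in $\mathbb R^d$ and have a finite first moment. The differential entropy $h(Y)$, in nats, is then defined in $[-\infty,\infty)$, with $h(Y)=-\infty$ when $Y$ has no density. We write $D(\cdot\|\cdot)$ for relative entropy, $\mathcal W_2$ for the quadratic Wasserstein distance, and $\operatorname{Var}Y\doteq\mathbb E|Y-\mathbb EY|^2$.

Let $\mathcal V$ be the set of convex lower semicontinuous functions $V:\mathbb R^d\to(-\infty,\infty]$ with $\int e^{-V}=1$. A random vector is *log-concave* if it has a density $e^{-V}$ with $V\in\mathcal V$. It is *$\eta$-uniformly log-concave*, for $\eta>0$, if moreover $V-\frac\eta2|\cdot|^2$ is convex. We use the following standard facts.

**(F1)** If $e^{-U}$ is a probability density and $U$ is bounded below, then $h(Y)\le\mathbb EU(Y)$. When $h(Y)$ is finite, equality holds only if $Y$ has density $e^{-U}$.

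**(F2)** If $Y_1,\dots,Y_k$ are independent copies of $Y$, then $h(Y_1+\dots+Y_k)\ge h(Y)+\frac d2\ln k$. This is the EPI; see [16] for its validity whenever the entropies exist. If $k\ge2$ and $Y$ has finite entropy and variance, equality forces $Y$ to be Gaussian [17].

**(F3)** Every $V\in\mathcal V$ is bounded below. Log-concave vectors have finite entropy and finite moments, and their independent sums are log-concave. If $Y_1,\dots,Y_k$ are independent and $\eta$-uniformly log-concave, so is $\sum\alpha_iY_i$ whenever $\sum\alpha_i^2=1$. On the line, an $\eta$-uniformly log-concave law has variance at most $1/\eta$. See [18].

For any random vector $Y$, put

$$h^*(Y)\doteq\inf_{V\in\mathcal V}\mathbb EV(Y).$$

Up to sign, this is the value of the log-concave approximation problem of [19]. By (F1), $h^*(Y)\ge h(Y)$, with equality when $Y$ is log-concave. When $h(Y)$ is finite, $h^*(Y)-h(Y)$ is the infimum of the relative entropy of $Y$ from a log-concave law.

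Given jointly distributed $X_1,\dots,X_k$, let $X_1',\dots,X_k'$ be independent, with $X_i'$ distributed as $X_i$. The dependent and the independent sums are

$$S\doteq X_1+\dots+X_k,\qquad W\doteq X_1'+\dots+X_k'.$$

## III. The Gain from Dependence

Take $k$ independent copies $(X_1^{(j)},\dots,X_k^{(j)})$ of the whole dependent family, with $j$ ranging over the integers modulo $k$. Regard them as the rows of a square array. The row sums and the cyclic diagonal sums are

$$S_j\doteq\sum_{i=1}^kX_i^{(j)},\qquad D_j\doteq\sum_{i=1}^kX_i^{(i+j)}.$$

The $S_j$ are independent copies of $S$. A diagonal meets each row once, so its entries are independent and each $D_j$ has the law of $W$. Every entry lies in exactly one row and one diagonal, so

$$\bar S\doteq\frac1k\sum_jS_j=\frac1k\sum_jD_j.$$

The same vector is thus an independent average of dependent sums and a dependent average of independent sums. We apply the EPI to the first description and convexity to the second. For every $V\in\mathcal V$,

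$$h(S)-\frac d2\ln k\;\le\;h(\bar S)\;\le\;\mathbb EV(\bar S)\;\le\;\frac1k\sum_j\mathbb EV(D_j)\;=\;\mathbb EV(W).\tag{3}$$

The first step is (F2) together with $h(\bar S)=h(\sum_jS_j)-d\ln k$. The second is (F1), and the third is the convexity of $V$. If $W$ is log-concave, we may take $e^{-V}$ to be its density, and the right side becomes $h(W)$.

We now turn to equality. Let $k\ge2$ and let $W$ be log-concave. Then $W$ has finite variance, and so does each of its independent summands. Expanding the variances gives

$$\operatorname{Var}W-\operatorname{Var}\bar S=\sum_i\operatorname{Var}X_i-\frac1k\operatorname{Var}S=\frac1k\sum_{i<j}\operatorname{Var}(X_i-X_j).\tag{4}$$

Suppose that $h(S)=h(W)+\frac d2\ln k$. Then every step of (3) is an equality between finite numbers. The first forces $S$ to be a nondegenerate Gaussian vector. The second forces $\bar S$ to have the law of $W$, so by (4) every difference $X_i-X_j$ is almost surely constant. Hence $X_i=S/k+c_i$ for constant vectors $c_i$.

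Conversely, let $X_i=\Xi+c_i$ with $\Xi$ a nondegenerate Gaussian vector. Then $h(S)=h(\Xi)+d\ln k$ and $h(W)=h(\Xi)+\frac d2\ln k$, so equality holds. This establishes the main result.

**Theorem 1.** *Let $k\ge2$, and let $X_1,\dots,X_k$ be integrable random vectors in $\mathbb R^d$ with any joint law. Then*

$$h(S)\le h^*(W)+\frac d2\ln k.\tag{5}$$

*If $W$ is log-concave, in particular if each $X_i$ is, then*

$$h(X_1+\dots+X_k)\le h(X_1'+\dots+X_k')+\frac d2\ln k.\tag{6}$$

*In that case equality holds if and only if $X_i=\Xi+c_i$ almost surely, for one nondegenerate Gaussian vector $\Xi$ and constants $c_i$.*

**Remark 1.** For the entropy power $\mathsf N\doteq e^{2h/d}$, inequality (6) reads $\mathsf N(S)\le k\,\mathsf N(W)$. This is the counterpart of the Cauchy–Schwarz bound $\operatorname{Var}S\le k\operatorname{Var}W$.

**Remark 2.** Suppose the summands can be divided into $r$ groups, each consisting of mutually independent vectors. Applying the theorem to the group sums replaces $k$ by $r$ in (5) and (6). For an $m$-dependent sequence of log-concave vectors, the gain is therefore at most $\frac d2\ln(m+1)$, whatever its length.

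**Remark 3.** If $W$ is $\eta$-uniformly log-concave, the third step of (3) can be applied to $V-\frac\eta2|\cdot|^2$. By (4), the right side of (6) may then be lowered by $\frac\eta{2k}\sum_{i<j}\operatorname{Var}(X_i-X_j)$.

## IV. Channel Capacity Applications

Fix a noise $N$ of finite entropy and a nonempty convex set $\mathcal P$ of input laws. Average cost constraints $\mathbb EG(X)\le\beta$ and amplitude constraints, in any number, define such a set. Let $H^\dagger$ be the supremum of $h(X+N)$ over all $X$ jointly distributed with $N$ and with law in $\mathcal P$. Let $H^\ddagger$ be the supremum over those $X$ that are also independent of $N$. These are the two problems of [1], and the capacity is $C\doteq H^\ddagger-h(N)$.

Suppose that $H^\ddagger$ is attained, with output density $q=e^{-V}$ for some $V\in\mathcal V$. We recall the standard optimality condition [20]. Let $X$ be any admissible input, let $p$ be the density of $X'+N$, and put $p_t=(1-t)q+tp$ for $0<t<1$. All these densities have finite entropy, since adding an independent input cannot lower $h(N)$. The convexity of $\mathcal P$ gives

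$$h(q)\ge h(p_t)=(1-t)\big[h(q)+D(q\|p_t)\big]+t\big[h(p)+D(p\|p_t)\big].$$

Hence $h(p)+D(p\|p_t)\le h(q)$. Letting $t\downarrow0$ and using the lower semicontinuity of relative entropy,

$$\mathbb EV(X'+N)=h(p)+D(p\|q)\le H^\ddagger .$$

Thus $h^*(X'+N)\le H^\ddagger$ for every admissible input, whether or not its own output is log-concave. Inequality (5) now gives the following.

**Corollary 1.** *Let $h(N)$ be finite and $\mathcal P$ convex. If capacity is achieved with a log-concave output, then*

$$H^\ddagger\le H^\dagger\le H^\ddagger+\frac d2\ln2 .$$

Next let $d=1$, and let $X$ and $N$ be independent and log-concave. Denote their distribution functions by $F_X,F_N$ and their quantile functions by $Q_X,Q_N$. The map $g\doteq Q_X\circ F_N$ is increasing and continuously differentiable on the interior of the support of $N$, and $g(N)$ has the law of $X$. With $Y\doteq g(N)+N$, a change of variables gives

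$$R\doteq h(Y)-h(N)=\mathbb E\ln\big(1+g'(N)\big)=\int_0^1\ln\Big(1+\frac{Q_X'(u)}{Q_N'(u)}\Big)du .$$

This is the functional maximized in [1]. Theorem 1, applied to the pair $(g(N),N)$, shows that the mutual information $I(X;X+N)=h(X+N)-h(N)$ is at least $R-\frac12\ln2$.

An upper bound follows from two classical facts. A law with a positive continuous density on an interval is log-concave if and only if $1/Q'$ is concave [21]. Also, among all couplings of two integrable real variables, the increasing one maximizes the expectation of every convex function of the sum [22]. The latter extends to $V\in\mathcal V$ by monotone approximation.

We have $Q_Y'=Q_X'+Q_N'$, and the function $(s,t)\mapsto st/(s+t)$ is concave and increasing in each variable. So $Y$ is log-concave, say with density $e^{-V}$, and

$$h(X+N)\le\mathbb EV(X+N)\le\mathbb EV(Y)=h(Y).$$

We have obtained the following estimate, whose lower half is the new part.

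**Corollary 2.** *For independent log-concave real random variables $X$ and $N$,*

$$\mathbb E\ln\big(1+g'(N)\big)-\tfrac12\ln2\;\le\;I(X;X+N)\;\le\;\mathbb E\ln\big(1+g'(N)\big).$$

**Remark 4.** If $h(X)=h(N)$, then $\mathbb E\ln g'(N)=0$ and the EPI gives $I(X;X+N)\ge\frac12\ln2$. Since $1+g'\ge2\sqrt{g'}$, Corollary 2 is strictly better unless the two laws are translates of each other. When the scales of $X$ and $N$ are far apart, the EPI gives the better lower bound.

## V. Examples

### A. Normally Distributed Noise

Let $N\sim\mathcal N(0,\sigma^2)$ and $X\sim\mathcal N(0,\beta)$. Then $g(x)=\sqrt\beta\,x/\sigma$, and the largest gain is

$$\frac12\ln\frac{(\sigma+\sqrt\beta)^2}{\sigma^2+\beta}.$$

It equals half a bit exactly when $\beta=\sigma^2$. By Theorem 1, up to translations no other pair of log-concave laws on the line reaches this value.

### B. Exponentially Distributed Noise

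Let $N$ and $-X$ be exponential with mean one, so that $Q_N'(u)=1/(1-u)$ and $Q_X'(u)=1/u$. The increasing coupling has a logistic sum, with entropy $2$. The independent sum is Laplace, with entropy $1+\ln2$. The gain is $1-\ln2\approx0.307$, against the bound $\frac12\ln2\approx0.347$.

Here $I(X;X+N)=\ln2\approx0.693$. Corollary 2 gives the lower bound $1-\frac12\ln2\approx0.653$, whereas the EPI gives $0.347$.

For a constrained version, take $\beta=1$ and the convex cost

$$G(x)\doteq\mathbb E|x+N|=\begin{cases}x+1,&x\ge0,\\2e^x-x-1,&x<0.\end{cases}$$

For independent inputs the constraint says $\mathbb E|X+N|\le1$, so the Laplace output above achieves capacity. The logistic sum and Corollary 1 then give

$$2\le H^\dagger\le1+\tfrac32\ln2<2.04,$$

without solving the variational problem.

### C. Uniformly Distributed Noise

Let $N$ be uniform on $[0,1]$ and $X$ exponential with mean $\beta$. Then

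$$R=\int_0^1\ln\Big(1+\frac\beta{1-u}\Big)du=(1+\beta)\ln(1+\beta)-\beta\ln\beta .$$

At $\beta=1/e$ the two entropies agree. Corollary 2 gives $I(X;X+N)>0.449$, compared with $0.347$ from the EPI.

## VI. The Role of the Hypotheses

We now show that log-concavity cannot be dropped from (6), and that the hypothesis of (6) does not yield the weighted inequality (2). These arguments are more computational, so the statement comes first.

**Theorem 2.**

*(a) For every $K$ there are uncorrelated real random variables $X,N$, with a common smooth, symmetric and unimodal density, such that $h(X+N)>h(X'+N)+K$.*

*(b) There are a log-concave real random variable $N$ and an increasing function $\phi$ with the following property. For all sufficiently large $\gamma$, with $X=\phi(N)/\gamma$, the sum $\sqrt\gamma X'+N$ is log-concave and (2) is false.*

*Proof.* (a) Let $Z_1,Z_2$ be independent standard normal variables. According to an independent fair coin, let $(X,N)$ be $(Z_1,\varepsilon Z_2)$ or $(\varepsilon Z_1,Z_2)$. Then $X+N\sim\mathcal N(0,1+\varepsilon^2)$.

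The independent sum is a mixture of centered normal laws with variances $2$, $1+\varepsilon^2$, $2\varepsilon^2$ and weights $\frac14,\frac12,\frac14$. Its entropy is at most the average entropy of the components plus the entropy $\frac32\ln2$ of the weights. Therefore

$$h(X+N)-h(X'+N)\ge\tfrac14\ln(1/\varepsilon)-\tfrac74\ln2,$$

which is unbounded as $\varepsilon\downarrow0$.

(b) *Choice of the noise.* Let $\rho_\delta$ be a smooth even probability density supported in $[-\delta,\delta]$, where $0<\delta<1$. Let $N$ have density $e^{-V}$, with

$$V(y)\doteq\big(\rho_\delta*(|\cdot|-11)_+\big)(y)+\delta y^2+\text{const}.$$

Below, functions inside an expectation are evaluated at $N$ unless another argument is shown. Put

$$a\doteq\frac{\mathbb E(V')^4}{3\,(\mathbb E(V')^2)^2},\qquad b\doteq\frac{\mathbb E(V'')^2}{(\mathbb E(V')^2)^2}.$$

As $\delta\downarrow0$, the density tends locally uniformly to $\frac1{24}e^{-(|y|-11)_+}$. By dominated convergence, both $\mathbb E(V')^2$ and $\mathbb E(V')^4$ tend to $\frac1{12}$, so $a\to4$. Since $V''(y)\ge\rho_\delta(y-11)$ and $\int\rho_\delta^2\ge1/(2\delta)$, we have $b\to\infty$. Fix $\delta$ so small that

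$$(a-1)^2-(a-3)(b-1)<0.\tag{7}$$

Rescaling $N$ does not change $a$ or $b$, so we may assume $\mathbb E(V')^2=1$. The function $V$ is smooth and even. It satisfies $0<\kappa\le V''\le L$ for some constants $\kappa$ and $L$, and $V''=\kappa$ outside a compact set.

Set $\phi\doteq V'$ and $\varepsilon\doteq\gamma^{-1/2}$. Let $Z$ be a copy of $V'(N)$ independent of $N$. The two sums in (2) are then $N+\varepsilon^2V'(N)$ and $W\doteq N+\varepsilon Z$.

*Log-concavity of $W$.* The density of $Z$ at $z=V'(y)$ is $p_Z(z)=e^{-V(y)}/V''(y)$. The function $V-(V')^2/(2\kappa)$ is bounded, since its derivative vanishes outside a compact set. Hence $p_Z(z)$ lies between two positive constant multiples of $e^{-z^2/(2\kappa)}$.

The conditional density of $Z$ given $W=w$ is proportional to $p_Z(z)e^{-V(w-\varepsilon z)}$. It is therefore at most $K_0$ times a $\kappa^{-1}$-uniformly log-concave probability density, with $K_0$ independent of $w$ and $\varepsilon$. By (F3), $\operatorname{Var}(Z\mid W=w)\le K_0\kappa$. Differentiating $p_W(w)=\mathbb Ee^{-V(w-\varepsilon Z)}$ twice gives

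$$(-\ln p_W)''(w)=\mathbb E\big[V''(w-\varepsilon Z)\mid W=w\big]-\operatorname{Var}\big(V'(w-\varepsilon Z)\mid W=w\big)\ge\kappa-L^2\varepsilon^2K_0\kappa .$$

This is positive for small $\varepsilon$.

*Expansion of the entropies.* Let $\psi\doteq\frac12\big((V')^2-V''\big)$. Integration by parts gives $\mathbb E[V'f]=\mathbb Ef'$ and $\mathbb Ef''=2\,\mathbb E[\psi f]$ for smooth $f$ whose derivatives grow at most polynomially. In particular,

$$\mathbb EV''=1,\qquad\mathbb E[(V')^2V'']=a,\qquad\mathbb EV^{(4)}=a-b,$$

$$\mathbb E\psi=0,\qquad\mathbb E\psi''=2\,\mathbb E\psi^2=\frac{a+b}2 .$$

The variable $Z$ is symmetric and has all moments, with $\mathbb EZ^2=1$ and $\mathbb EZ^4=3a$. The derivatives of $V$ and $\psi$ of order three and higher are bounded. Taylor's formula therefore gives

$$\mathbb EV(W)=h(N)+\frac{\varepsilon^2}2+\frac{a(a-b)}8\varepsilon^4+O(\varepsilon^6),\qquad\mathbb E\psi(W)=\frac{a+b}4\varepsilon^2+O(\varepsilon^4).$$

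Since $\psi$ grows quadratically and $N$ has Gaussian tails,

$$c_\varepsilon\doteq\ln\mathbb Ee^{\varepsilon^2\psi}=\frac{a+b}8\varepsilon^4+O(\varepsilon^6).$$

Applying (F1) with $U=V-\varepsilon^2\psi+c_\varepsilon$ yields

$$h(W)\le h(N)+\frac{\varepsilon^2}2+\frac{a(a-b)-(a+b)}8\varepsilon^4+O(\varepsilon^6).$$

For the dependent sum, a change of variables gives

$$h(X+N)=h(N)+\mathbb E\ln(1+\varepsilon^2V'')=h(N)+\varepsilon^2-\frac b2\varepsilon^4+O(\varepsilon^6).$$

Combining the last two displays,

$$h(W)+\tfrac12\ln(1+\varepsilon^2)-h(X+N)\le\frac{(a-1)^2-(a-3)(b-1)}8\,\varepsilon^4+O(\varepsilon^6).$$

By (7), this is negative for all small $\varepsilon$. ∎

**Remark 5.** Two intermediate questions are not settled here. One is whether (2) holds when $X$ and $N$ are both log-concave. The other is whether (1) holds for every input when only the noise is log-concave.

## VII. Some Remarks on the Entropy Power Inequality

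Read from right to left, Theorem 1 says that every coupling provides a lower bound on the entropy of an independent sum. Let $\bar\mu$ be the Wasserstein barycenter of log-concave laws $\mu_1,\dots,\mu_k$, that is, the minimizer of $\sum_i\mathcal W_2^2(\cdot,\mu_i)$. Agueh and Carlier [23] showed that $\bar\mu$ is the law of $\frac1k\sum_iX_i$ for a suitable coupling of the $\mu_i$. They also showed that $h(\bar\mu)\ge\frac1k\sum_ih(\mu_i)$, which for $k=2$ is McCann's displacement concavity [24]. Applying (6) to this coupling and subtracting $d\ln k$ gives the second inequality below.

**Corollary 3.** *For independent log-concave vectors $X_i'\sim\mu_i$,*

$$\frac1k\sum_ih(X_i')\;\le\;h(\bar\mu)\;\le\;h\Big(\frac{X_1'+\dots+X_k'}{\sqrt k}\Big).$$

The inequality between the outer terms is the EPI with equal weights. So, for log-concave laws, its deficit is at least the deficit in displacement concavity. For Gaussian laws, the second inequality reduces to a known comparison between the Wasserstein and arithmetic means of positive matrices [25].

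The array of Section III requires equal weights. Its average $\bar S$ can, however, be replaced by a conditional expectation, and for uniformly log-concave laws this gives a sharp estimate for all weights.

**Theorem 3.** *Let $k\ge2$, and let $X_i\sim\mu_i$, $1\le i\le k$, be independent, centered and $\eta$-uniformly log-concave in $\mathbb R^d$. For $\lambda_i>0$ with $\sum_i\lambda_i=1$, put*

$$\Delta\doteq h\Big(\sum_i\sqrt{\lambda_i}\,X_i\Big)-\sum_i\lambda_ih(X_i).$$

*Then*

$$\Delta\ge\eta\sum_{i<j}\lambda_i\lambda_j\,\mathcal W_2^2(\mu_i,\mu_j),\tag{8}$$

*and the factor $\eta$ is best possible for every $d$, $k$ and choice of weights. Moreover, there are centered Gaussian laws $\nu_1,\dots,\nu_k$ such that*

$$\Delta\ge\frac{3\eta}2\sum_i\lambda_i(1-\lambda_i)\,\mathcal W_2^2(\mu_i,\nu_i)+\eta\sum_{i<j}\lambda_i\lambda_j\,\mathcal W_2^2(\nu_i,\nu_j).\tag{9}$$

**Remark 6.** For $k=2$, [14, Corollary 1] is (9) with the coefficient $\eta\lambda_1\lambda_2/2$ on each of the three terms. The coefficient of $\mathcal W_2^2(\mu_1,\mu_2)$ in [14, Corollary 2] is $\eta\lambda_1\lambda_2/8$. Estimates in relative entropy, with constants depending on the covariances, are given in [15]. From [13], [14] we take the transport from Gaussian variables and the strong concavity of $\ln\det$. Those proofs condition on the Gaussian variable orthogonal to the weighted sum. We average over it instead, which produces an additional term.

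*Proof.* By scaling, assume $\eta=1$. Let $\xi_1,\dots,\xi_k$ be independent standard Gaussian vectors. Put $\alpha_i\doteq\sqrt{\lambda_i}$ and $\xi\doteq\sum_i\alpha_i\xi_i$, which is again standard Gaussian.

By Caffarelli's contraction theorem [26], we may take $X_i=T_i(\xi_i)$, where $T_i$ is the gradient of a convex function and is $1$-Lipschitz. The symmetric matrix $A_i\doteq\nabla T_i$ exists almost everywhere. By the change of variables formula for gradients of convex functions [24],

$$0\prec A_i\preceq I\ \text{ a.e.},\qquad h(X_i)=h(\xi)+\mathbb E\ln\det A_i(\xi_i).\tag{10}$$

*Step 1: averaging.* In this proof let $W\doteq\sum_i\alpha_iX_i$. By (F3), its density is $e^{-V}$ with $V-\frac12|\cdot|^2$ convex. Let $M\doteq\mathbb E[W\mid\xi]$. The conditional Jensen inequality for $V-\frac12|\cdot|^2$, followed by (F1), gives

$$h(W)=\mathbb EV(W)\ge h(M)+\tfrac12\big(\mathbb E|W|^2-\mathbb E|M|^2\big).\tag{11}$$

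*Step 2: the entropy of $M$.* Write $P_\alpha f(x)\doteq\mathbb Ef(\alpha x+\sqrt{1-\alpha^2}\,\xi)$. Then $M=F(\xi)$, where

$$F=\sum_i\alpha_iP_{\alpha_i}T_i,\qquad\nabla F(\xi)=\sum_i\lambda_i\,\mathbb E[A_i(\xi_i)\mid\xi].$$

The map $F$ is smooth, and its Jacobian matrix is symmetric and positive definite everywhere. Hence $F$ is injective and $h(M)=h(\xi)+\mathbb E\ln\det\nabla F(\xi)$.

Let $|\cdot|$ also denote the Frobenius norm. The function $A\mapsto\ln\det A+\frac12|A|^2$ is concave on $\{0\prec A\preceq I\}$, because its second derivative in a symmetric direction $H$ is $|H|^2-|A^{-1/2}HA^{-1/2}|^2\le0$. Jensen's inequality and (10) give

$$h(M)\ge\sum_i\lambda_ih(X_i)+\frac12\Big(\sum_i\lambda_i\mathbb E|A_i(\xi_i)|^2-\mathbb E|\nabla F(\xi)|^2\Big).\tag{12}$$

*Step 3: Hermite expansion.* Write $\|f\|^2\doteq\mathbb E|f(\xi)|^2$. Decompose $T_i=\sum_{m\ge1}t_{i,m}$ into its orthogonal Hermite components of degree $m$. There is no constant term because $X_i$ is centered. For $f=\sum_mf_m$ with a square-integrable gradient, we have $P_\alpha f=\sum_m\alpha^mf_m$ and $\|\nabla f\|^2=\sum_mm\|f_m\|^2$. Also $\mathbb E|W|^2=\sum_i\lambda_i\|T_i\|^2$. Combining (11) and (12) therefore gives

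$$\Delta\ge\sum_{m\ge1}\frac{m+1}2\,q_m,\qquad q_m\doteq\sum_i\lambda_i\|t_{i,m}\|^2-\Big\|\sum_i\alpha_i^{m+1}t_{i,m}\Big\|^2.\tag{13}$$

*Step 4: comparison of quadratic forms.* Put

$$r_m\doteq\sum_i\lambda_i\|t_{i,m}\|^2-\Big\|\sum_i\lambda_it_{i,m}\Big\|^2=\sum_{i<j}\lambda_i\lambda_j\|t_{i,m}-t_{j,m}\|^2 .$$

Clearly $q_1=r_1$. We claim that $r_m\le\frac32q_m$ for $m\ge2$. Let $\alpha\doteq(\alpha_i)_i$ and $v\doteq(\alpha_i^m)_i$. Expanding the functions $\alpha_it_{i,m}$ in a common orthonormal basis reduces the claim to

$$|z|^2-(\alpha\cdot z)^2\le\tfrac32\big(|z|^2-(v\cdot z)^2\big),\qquad z\in\mathbb R^k.\tag{14}$$

Let $s\doteq|v|^2<1$ and $B\doteq I-vv^{\mathsf T}$. Then $B$ is positive definite and $B^{-1}=I+vv^{\mathsf T}/(1-s)$. By the monotonicity of $\ell^p$ norms,

$$\alpha\cdot v=\|\alpha\|_{m+1}^{m+1}\ge\|\alpha\|_{2m}^{m+1}=s^{(m+1)/(2m)}\ge s^{3/4}.$$

Hence every unit vector $w$ orthogonal to the unit vector $\alpha$ satisfies

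$$w^{\mathsf T}B^{-1}w\le1+\frac{s-(\alpha\cdot v)^2}{1-s}\le1+\frac{s}{1+\sqrt s}\le\frac32 .$$

By the Cauchy–Schwarz inequality, $(w\cdot z)^2\le\frac32z^{\mathsf T}Bz$. Maximizing over $w$ proves (14).

It now follows from (13) that

$$\Delta\ge\sum_{m\ge1}r_m=\sum_{i<j}\lambda_i\lambda_j\,\mathbb E|T_i(\xi)-T_j(\xi)|^2 .$$

Since $(T_i(\xi),T_j(\xi))$ is a coupling of $\mu_i$ and $\mu_j$, this proves (8).

*Step 5: distance to Gaussian laws.* The map $t_{i,1}$ is linear, so the law $\nu_i$ of $t_{i,1}(\xi)$ is a centered Gaussian. Coupling through $\xi$ gives

$$q_1\ge\sum_{i<j}\lambda_i\lambda_j\mathcal W_2^2(\nu_i,\nu_j),\qquad\sum_{m\ge2}\|t_{i,m}\|^2\ge\mathcal W_2^2(\mu_i,\nu_i).$$

For $m\ge2$, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_i\alpha_i^{m+1}t_{i,m}\Big\|^2\le\sum_i\lambda_i^m\|t_{i,m}\|^2\le\sum_i\lambda_i^2\|t_{i,m}\|^2 .$$

Thus $q_m\ge\sum_i\lambda_i(1-\lambda_i)\|t_{i,m}\|^2$, and (13) yields (9).

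*Step 6: sharpness.* Let $X_1\sim\mathcal N(0,(1-\varepsilon)^2I)$, and let the other vectors be standard Gaussian. The right side of (8) equals $d\lambda_1(1-\lambda_1)\varepsilon^2$, while

$$\Delta=\frac d2\ln\big(1-\lambda_1(2\varepsilon-\varepsilon^2)\big)-d\lambda_1\ln(1-\varepsilon)=d\lambda_1(1-\lambda_1)\varepsilon^2+O(\varepsilon^3).$$

The ratio of the two sides tends to one as $\varepsilon\downarrow0$. ∎
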